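# A Short Martingale Proof of Corrected Cumulant Formulas for Randomly Translated Hawkes Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Trouleau et al. (2021) give formulas for the first three cumulant densities of a stable, stationary multivariate Hawkes process (MHP) whose events are shifted independently at random. They deduce that the integrated cumulants do not depend on the shifts. We show that their second and third-order density formulas are false as printed. We prove corrected formulas, for all stable non-negative kernels and all shift distributions, and recover the invariance of the first three integrated cumulants. The proof writes each centered count as a martingale and takes its square and its cube. It uses no clusters, family trees or generating functionals, and it does not assume the noiseless formulas. We also show that the printed theorem holds exactly when every event type that can trigger events is shifted by a constant.

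## 1. Introduction

Spike trains, case reports and trades are often modeled by Hawkes processes, and their timestamps are rarely exact. A basic model for such errors is *random translation*: each event is moved by its own independent shift, whose law depends only on the type of the event.

Theorem 1 of Trouleau et al. (2021) concerns the cumulant densities, up to order three, of a stable stationary MHP under this noise. It asserts that they are given by the noiseless formulas with a smoothed excitation matrix. Its main consequence is that the integrated cumulants, from which one learns the causal network, are unaffected by the noise.

In this work, we look for the simplest proof of that theorem. It cannot be proved as printed, because it fails already for a network with two nodes and one edge (Section 4.3). We therefore prove the following, with no assumption beyond those of the original setting.

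- Theorem 1 gives the correct densities of orders one to three. They have the same terms as the printed ones, with the noise averaged in a different place.
- Corollary 1 gives the integrated formulas of Trouleau et al. unchanged, so their invariance result stands.
- Theorem 2 proves the printed statement in every case in which it is true.

The proof of Theorem 1 rests on one observation. Once each shift is attached to its event as a mark, a centered sum over events is the final value of a martingale, and the quadratic variation of that martingale is again a sum over events. The third cumulant therefore follows by reusing the covariance formula, and so does its finiteness.

## 2. Related Works

The noiseless covariance is due to Hawkes (1971). For general kernels, the derivations of the third cumulant that we know start from the cluster representation of Hawkes & Oakes (1974). Jovanović et al. (2015) identify cumulant densities with same-cluster probabilities, by induction over set partitions, and then enumerate family trees. Trouleau et al. (2021) extend this approach to translated clusters, according to the account in their main text. The shortest earlier derivation we know is that of Privault (2021), extended to several types by Privault & Thieullen (2022). It obtains a fixed-point equation for the generating functional of a cluster, expands it by the Faà di Bruno formula, and solves a renewal equation at each order. Kresin et al. (2026) derive the univariate third cumulant from clusters in the frequency domain, using the Borel law of the cluster size for integrability.

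Our proof replaces these steps by a single linear identity and textbook martingale calculus. It covers the three orders in the theorem at hand, whereas the tree and recursion methods treat all orders of the noiseless process.

The ingredients have precedents. The martingale representation of centered counts appears, without marks, in Bacry et al. (2012) and Bacry et al. (2013, Lemma 4), who use it at second order. Our Lemma 1 is the third Bartlett identity for martingales (Mykland, 1994), and the cubic polynomial in its proof goes back to Segall & Kailath (1976). For exponential kernels, third moments can be computed from the Markov property (Da Fonseca & Zaatour, 2014). Jovanović et al. (2015) remark that a martingale derivation of their third-order formula is possible but more tedious, and do not give one. The effect of independent shifts on a covariance, which we recover in Corollary 2, is classical (Daley & Vere-Jones, 2003, Chapter 8). Our contribution is the short combination of these tools, the correction, and the exact range of validity of the printed theorem.

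## 3. Preliminaries

Boldface letters are vectors and matrices, $\delta$ is the Dirac mass at zero, and $\epsilon_{i,j}$ is the Kronecker symbol. We write $*$ for convolution and $\underline{f}(t)=f(-t)$. Densities are shorthand for measures and may contain Dirac masses.

### 3.1. Multivariate Hawkes Process

Throughout, an MHP is a stationary point process $(N_1,\dots,N_d)$ on $\mathbb{R}$, without simultaneous events and with finite rates $K_i=\mathbb{E}[\lambda_i(t)]$, whose conditional intensities are

$$\lambda_i(t)=\mu_i+\sum_{j=1}^d\int_{(-\infty,t)}G_{i,j}(t-x)\,dN_j(x). \tag{1}$$

Here $\mu_i\ge0$, and each $G_{i,j}$ is non-negative, integrable and zero on $(-\infty,0]$. The process is stable, meaning that $\overline{\boldsymbol G}=\int\boldsymbol G(t)\,dt$ has spectral radius less than one. The formulas of Trouleau et al. (2021) are invariant under time shifts and refer to this stationary regime.

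By stability, $\boldsymbol\Psi=\sum_{n\ge1}\boldsymbol G^{*n}$ is integrable, and

$$\boldsymbol\Psi=\boldsymbol G+\boldsymbol\Psi*\boldsymbol G,\qquad \overline{\boldsymbol R}:=\boldsymbol I+\int\boldsymbol\Psi(t)\,dt=(\boldsymbol I-\overline{\boldsymbol G})^{-1}. \tag{2}$$

### 3.2. Cumulants

The first cumulant is the mean. The joint cumulant $K(\cdot)$ of two or three random variables is the expected product of the centered variables. A cumulant density is defined by requiring that its integral over a product of bounded Borel sets be the joint cumulant of the corresponding counts. All identities between densities are meant in this sense. *Integrated* cumulants are taken per unit time: the first time variable runs over $[0,1]$ and the others over $\mathbb{R}$.

### 3.3. Martingales

Let $(X_t)_{-\infty\le t\le\infty}$ be a right-continuous martingale with $X_{-\infty}=0$ and paths of finite total variation. Put

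$$Q_t=\sum_{s\le t}(\Delta X_s)^2,\qquad C_t=\sum_{s\le t}(\Delta X_s)^3,\qquad X_*=\sup_t|X_t|.$$

Then $Q$ is the quadratic variation of $X$. We use three standard facts (Protter, 2005, Chapters II–IV).

- **Isometry.** If $\mathbb{E}[Q_\infty]<\infty$, then $\mathbb{E}[X_\infty^2]=\mathbb{E}[Q_\infty]$.
- **Burkholder's inequality.** $\mathbb{E}[X_*^3]\le c\,\mathbb{E}[Q_\infty^{3/2}]$ for a universal constant $c$.
- **Integrals.** The integral against $X$ of a locally bounded predictable process is a local martingale. It is a martingale if its absolute value is dominated by an integrable variable.

**Lemma 1.** *If $\mathbb{E}[Q_\infty^{3/2}]<\infty$, then $X_\infty\in L^3$ and*

$$\mathbb{E}[X_\infty^3]=3\,\mathbb{E}[X_\infty Q_\infty]-2\,\mathbb{E}[C_\infty].$$

The lemma is proved in Appendix A.1.

## 4. Methodology

We first describe the noise and state the cumulant formulas. We then compare them with the printed ones.

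### 4.1. Random Translations

Let $F_1,\dots,F_d$ be arbitrary probability distributions on $\mathbb{R}$, and write $f_i(z)\,dz=dF_i(z)$. Conditionally on the MHP, every event receives an independent shift, with law $F_m$ if its type is $m$. We record an event as a triple $(m,x,z)$ of type, true time and shift. The observed process $\widetilde N_m$ has a point at $x+z$. Its cumulant densities are denoted by $\widetilde K$.

### 4.2. Cumulants of a Randomly Translated MHP

An event $(m,0,z)$ affects the observations in two ways. It is itself seen at time $z$. It also raises the later activity, starting from its true time, and that activity is seen through other shifts. Accordingly, define

$$R^z_{i,m}(t):=\epsilon_{i,m}\,\delta(t-z)+(f_i*\Psi_{i,m})(t). \tag{3}$$

This is a non-negative measure of mass $\overline R_{i,m}$, whatever the value of $z$.

**Theorem 1.** *For every MHP as in Section 3.1 and all distributions $F_1,\dots,F_d$, the observed counts of bounded Borel sets have finite third moments, and*

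$$\widetilde K_i=K_i=\sum_{m=1}^d\mu_m\overline R_{i,m}, \tag{4}$$

$$\widetilde K_{i,j}(t_1,t_2)=\sum_{m=1}^dK_m\iint R^z_{i,m}(t_1-x)\,R^z_{j,m}(t_2-x)\,dx\,dF_m(z), \tag{5}$$

$$\begin{aligned}
\widetilde K_{i,j,k}(t_1,t_2,t_3)={}&\sum_{m=1}^dK_m\iint R^z_{i,m}(t_1-x)\,R^z_{j,m}(t_2-x)\,R^z_{k,m}(t_3-x)\,dx\,dF_m(z)\\
&+\sum_{\rm cyc}\sum_{m,n=1}^dK_n\int_{\mathbb{R}^4}R^z_{i,n}(t_1-x)\,R^w_{j,m}(t_2-y)\,R^w_{k,m}(t_3-y)\\
&\hspace{9em}\times\Psi_{m,n}(y-x)\,dy\,dF_m(w)\,dx\,dF_n(z),
\end{aligned} \tag{6}$$

*where $\sum_{\rm cyc}$ runs over the three cyclic permutations of $(i,t_1),(j,t_2),(k,t_3)$.*

The proof is in Appendix A.2. Since all terms are non-negative, we may integrate (5) and (6) one variable at a time. Each factor is then replaced by its mass, and the noise disappears.

**Corollary 1.** *Under the same assumptions, the rates and the integrated cumulants of orders two and three do not depend on $F_1,\dots,F_d$. With $\overline{\boldsymbol\Psi}=\overline{\boldsymbol R}-\boldsymbol I$,*

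$$\overline K_{i,j}=\sum_mK_m\overline R_{i,m}\overline R_{j,m}, \tag{7}$$

$$\overline K_{i,j,k}=\sum_mK_m\overline R_{i,m}\overline R_{j,m}\overline R_{k,m}+\sum_{\rm cyc}\sum_{m,n}K_n\overline R_{i,n}\overline R_{j,m}\overline R_{k,m}\overline\Psi_{m,n}. \tag{8}$$

Equations (4), (7) and (8) are equations (10)–(12) of Trouleau et al. (2021). In particular, the population equations solved by the NPHC algorithm (Achab et al., 2017) are the same with and without noise.

The Wiener–Hopf method (Bacry & Muzy, 2016) uses the covariance density instead. Let $\boldsymbol\Lambda=\operatorname{diag}(K_1,\dots,K_d)$. Substituting (3) into (5) and expanding the product into four terms gives the following replacement for Corollary 2 of Trouleau et al.

**Corollary 2.** *Under the same assumptions, $\widetilde K_{i,j}(t_1,t_2)=K_i\epsilon_{i,j}\delta(t_1-t_2)+\widetilde\Sigma_{i,j}(t_1-t_2)$, where*

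$$\widetilde\Sigma_{i,j}=f_i*\big[\boldsymbol\Psi\boldsymbol\Lambda+\boldsymbol\Lambda\underline{\boldsymbol\Psi}^T+\boldsymbol\Psi*\boldsymbol\Lambda\underline{\boldsymbol\Psi}^T\big]_{i,j}*\underline f_j. \tag{9}$$

### 4.3. Comparison with the Printed Formulas

Put $\widetilde G_{i,j}=f_i*G_{i,j}*\underline f_j$, $\widetilde{\boldsymbol\Psi}=\sum_{n\ge1}\widetilde{\boldsymbol G}^{*n}$ and $\widetilde{\boldsymbol R}=\boldsymbol I\delta+\widetilde{\boldsymbol\Psi}$. Theorem 1 of Trouleau et al. (2021) asserts that

$$\widetilde K_i=\sum_m\mu_m\int\widetilde R_{i,m}(x)\,dx, \tag{P1}$$

$$\widetilde K_{i,j}(t_1,t_2)=\sum_mK_m\int\widetilde R_{i,m}(t_1-x)\,\widetilde R_{j,m}(t_2-x)\,dx, \tag{P2}$$

$$\begin{aligned}
\widetilde K_{i,j,k}(t_1,t_2,t_3)={}&\sum_mK_m\int\widetilde R_{i,m}(t_1-x)\,\widetilde R_{j,m}(t_2-x)\,\widetilde R_{k,m}(t_3-x)\,dx\\
&+\sum_{\rm cyc}\sum_{m,n}K_n\iint\widetilde R_{i,n}(t_1-x)\,\widetilde R_{j,m}(t_2-y)\,\widetilde R_{k,m}(t_3-y)\,\widetilde\Psi_{m,n}(y-x)\,dy\,dx.
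\end{aligned} \tag{P3}$$

Because $\int\widetilde{\boldsymbol G}=\overline{\boldsymbol G}$, we have $\int\widetilde{\boldsymbol R}=\overline{\boldsymbol R}$. Hence (P1) is (4) and always holds. The other two formulas can fail.

**Counterexample.** Take $d=2$, $\boldsymbol\mu=(1,0)$, $G_{2,1}=\mathbf 1_{(0,1]}$ and all other kernels zero. Let $F_1$ be standard Gaussian and $F_2$ uniform on $[0,1]$.

The events of type 1 form a Poisson process. One at true time $x$ produces an independent group of type-2 events, all observed in $[x,x+2]$. Thus $U=\widetilde N_2([0,1])$ depends only on the groups with $x\in[-2,1]$, and $V=\widetilde N_2([4,5])$ only on those with $x\in[2,5]$. So $U$ and $V$ are independent, and $K(U,V)=K(U,U,V)=0$.

However, $K_1=1$, and $\widetilde R_{2,1}=\widetilde G_{2,1}$ is positive everywhere because of the Gaussian factor. All terms in (P2) and (P3) are non-negative, and the term $m=1$ of the first sum is positive. These formulas therefore give $K(U,V)>0$ and $K(U,U,V)>0$, so both are false.

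The reason is that an event has only one shift. The kernel $\widetilde{\boldsymbol G}$ correctly describes the observed lag from one event to one event that it triggers. Products and convolutions of this kernel treat such lags as independent, although two lags that involve the same event share its shift.

Call $m$ a *parent type* if $K_m>0$ and $\overline G_{i,m}>0$ for some $i$.

**Theorem 2.** *Under the assumptions of Theorem 1, the following are equivalent.*

1. *(P1), (P2) and (P3) hold for all indices.*
2. *(P2) holds for all indices.*
3. *$F_m$ is a point mass for every parent type $m$.*

The proof is in Appendix B. The printed theorem is thus correct for the synchronization noise of Trouleau et al. (2019), in which each dimension is shifted by a constant. It fails as soon as one parent type has a non-constant shift.

## 5. Conclusion

We derived the first three cumulant densities of a stable stationary MHP under arbitrary random translations, directly from its conditional intensity. The second and third-order formulas of Trouleau et al. (2021) needed a correction, and we determined exactly when their theorem holds as printed. Their conclusion that the integrated cumulants of these orders are invariant holds for all shift distributions.

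## References

Achab, M., Bacry, E., Gaïffas, S., Mastromatteo, I., and Muzy, J.-F. Uncovering causality from multivariate Hawkes integrated cumulants. *Journal of Machine Learning Research*, 18(1):6998–7025, 2017.

Bacry, E. and Muzy, J.-F. First- and second-order statistics characterization of Hawkes processes and non-parametric estimation. *IEEE Transactions on Information Theory*, 62(4):2184–2202, 2016.

Bacry, E., Dayri, K., and Muzy, J.-F. Non-parametric kernel estimation for symmetric Hawkes processes. Application to high frequency financial data. *European Physical Journal B*, 85(5), 2012.

Bacry, E., Delattre, S., Hoffmann, M., and Muzy, J.-F. Some limit theorems for Hawkes processes and application to financial statistics. *Stochastic Processes and their Applications*, 123(7):2475–2499, 2013. Lemma numbering as in arXiv:1202.0842.

Da Fonseca, J. and Zaatour, R. Hawkes process: Fast calibration, application to trade clustering, and diffusive limit. *Journal of Futures Markets*, 34(6):548–579, 2014.

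Daley, D. J. and Vere-Jones, D. *An Introduction to the Theory of Point Processes*, Volume I. Springer, 2003.

Hawkes, A. G. Point spectra of some mutually exciting point processes. *Journal of the Royal Statistical Society, Series B*, 33(3):438–443, 1971.

Hawkes, A. G. and Oakes, D. A cluster process representation of a self-exciting process. *Journal of Applied Probability*, 11(3):493–503, 1974.

Jovanović, S., Hertz, J., and Rotter, S. Cumulants of Hawkes point processes. *Physical Review E*, 91(4):042802, 2015.

Kresin, C., Tang, Y., Baeumer, B., and Wang, T. Orientation in Poisson cluster processes via imaginary bispectra. arXiv:2605.13004, 2026.

Mykland, P. A. Bartlett type identities for martingales. *Annals of Statistics*, 22(1):21–38, 1994.

Privault, N. Recursive computation of the Hawkes cumulants. *Statistics & Probability Letters*, 177, 2021. arXiv:2012.07256.

Privault, N. and Thieullen, M. Closed-form modeling of neuronal spike train statistics using multivariate Hawkes cumulants. arXiv:2210.15549, 2022.

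Protter, P. E. *Stochastic Integration and Differential Equations*, second edition. Springer, 2005.

Segall, A. and Kailath, T. Orthogonal functionals of independent-increment processes. *IEEE Transactions on Information Theory*, 22(3):287–298, 1976.

Trouleau, W., Etesami, J., Grossglauser, M., Kiyavash, N., and Thiran, P. Learning Hawkes processes under synchronization noise. In *International Conference on Machine Learning*, PMLR 97, pp. 6325–6334, 2019.

Trouleau, W., Etesami, J., Grossglauser, M., Kiyavash, N., and Thiran, P. Cumulants of Hawkes processes are robust to observation noise. In *International Conference on Machine Learning*, PMLR 139, 2021.

## Appendix A. Proof of the Cumulant Formulas

### A.1. Proof of Lemma 1

Pathwise integration by parts gives

$$d(X^3)=3X_-^2\,dX+3X_-\,dQ+dC,\qquad d(XQ)=Q_-\,dX+X_-\,dQ+dC.$$

Hence $X^3-3XQ+2C=3\int(X_-^2-Q_-)\,dX$ is a local martingale. Its absolute value is at most $X_*^3+3X_*Q_\infty+2Q_\infty^{3/2}$, which is integrable by the inequalities of Burkholder and Hölder. Its final value therefore has mean zero. ∎

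### A.2. Proof of Theorem 1

Let $\mathcal B$ be the space of bounded Borel functions $h(m,x,z)$ that are integrable against $dx\,dF_m(z)$ for each $m$. It is closed under products. For $h\in\mathcal B$, put

$$N(h)=\sum_{\text{events }(m,x,z)}h(m,x,z),\qquad \lambda(h)=\sum_m\iint h(m,x,z)\,\lambda_m(x)\,dx\,dF_m(z).$$

Define $\mu(h)$ and $\nu(h)$ like $\lambda(h)$, with $\lambda_m(x)$ replaced by $\mu_m$ and $K_m$ respectively. These expressions converge absolutely almost surely, since $\mathbb{E}[N(|h|)]=\mathbb{E}[\lambda(|h|)]=\nu(|h|)<\infty$.

Let $M=N-\lambda$, and let $\mathcal F_t$ be generated by the triples with true time $x\le t$. For $u\in\mathcal B$, the process $X_t=M(u\mathbf 1_{x\le t})$ is an $(\mathcal F_t)$-martingale. Indeed, in $\mathbb{E}[M(u\mathbf 1_{x>t})\mid\mathcal F_t]$, averaging over the later shifts replaces $u$ by $\int u\,dF_m$, and the earlier shifts add no information about later event times. This conditional expectation is then zero by the definition of the intensity.

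The total variation of $X$ is at most $N(|u|)+\lambda(|u|)$, and its jumps are the values of $u$ at the events. In the notation of Section 3.3,

$$X_\infty=M(u),\qquad Q_\infty=N(u^2),\qquad C_\infty=N(u^3). \tag{10}$$

**First order.** For an integrable matrix function $\boldsymbol B$, define a linear map $T_B:\mathcal B\to\mathcal B$ by

$$(T_Bh)(m,x,z)=\sum_i\iint B_{i,m}(y-x)\,h(i,y,w)\,dy\,dF_i(w).$$

Given $h\in\mathcal B$, let $u=h+T_\Psi h$. By Fubini's theorem, (1) gives $\lambda(u)=\mu(u)+N(T_Gu)$, and (2) gives $T_Gu=T_{G+\Psi*G}\,h=u-h$. Therefore

$$N(h)=\mu(u)+M(u). \tag{11}$$

In particular, $\mathbb{E}[N(h)]=\mu(u)$, and $M(u)$ is the centered version of $N(h)$.

**Second order.** By (10), (11) and the isometry, $\operatorname{Var}N(h)=\mathbb{E}[N(u^2)]=\nu(u^2)<\infty$. Writing $u_\ell=h_\ell+T_\Psi h_\ell$ and polarizing, we get

$$K\big(N(h_1),N(h_2)\big)=\nu(u_1u_2). \tag{12}$$

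**Third order.** Since $u^2\in\mathcal B$, the previous step shows that $Q_\infty=N(u^2)$ is in $L^2$. So Lemma 1 applies and $N(h)\in L^3$. Using (12) with $h_1=h$ and $h_2=u^2$,

$$\mathbb{E}[M(u)^3]=3K\big(N(h),N(u^2)\big)-2\nu(u^3)=\nu(u^3)+3\nu\big(u\,T_\Psi(u^2)\big).$$

Two symmetric trilinear forms that agree on the diagonal are equal, so

$$K\big(N(h_1),N(h_2),N(h_3)\big)=\nu(u_1u_2u_3)+\sum_{\rm cyc}\nu\big(u_1\,T_\Psi(u_2u_3)\big). \tag{13}$$

**Observed counts.** For a bounded Borel set $A$, take $h(m,x,z)=\epsilon_{i,m}\mathbf 1_A(x+z)$. Then $h\in\mathcal B$ and $N(h)=\widetilde N_i(A)$. By (3),

$$u(m,x,z)=\int_AR^z_{i,m}(t-x)\,dt.$$

The mean of $N(h)$ equals both $\nu(h)=K_i|A|$ and $\mu(u)=|A|\sum_m\mu_m\overline R_{i,m}$, which proves (4). For test functions of this form, (12) is (5) and (13) is (6). ∎

## Appendix B. Proof of Theorem 2

By (4), $K_i=\mu_i+\sum_m\overline G_{i,m}K_m$. A type of positive rate thus cannot excite a type of rate zero, and types of rate zero contribute to neither set of formulas. We delete them and assume that all $K_i>0$. The implication 1 ⇒ 2 is trivial.

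**3 ⇒ 1.** In a non-zero term of the matrix power $\widetilde{\boldsymbol G}^{*n}$, each intermediate index $k$ is a parent type, so $\underline f_k*f_k=\delta$. Hence

$$\widetilde\Psi_{i,m}=f_i*\Psi_{i,m}*\underline f_m.$$

It follows that $R^z_{i,m}(t)=\widetilde R_{i,m}(t-z)$ for $F_m$-almost every $z$. For a parent type, this holds because $F_m$ is concentrated at one point. For any other type, both sides equal $\epsilon_{i,m}\delta(t-z)$.

Now substitute $x'=x+z$ and $y'=y+w$ in (5) and (6). The shifts remain only in the factor $\Psi_{m,n}$, where they integrate to

$$\iint\Psi_{m,n}(y'-w-x'+z)\,dF_m(w)\,dF_n(z)=\widetilde\Psi_{m,n}(y'-x').$$

This gives (P2) and (P3), and (P1) always holds.

**2 ⇒ 3.** We compare Fourier transforms in the lag $t_1-t_2$. At frequency $\omega$, put

$$\boldsymbol g=\widehat{\boldsymbol G}(\omega),\qquad \boldsymbol D=\operatorname{diag}\big(\widehat f_i(\omega)\big),\qquad \boldsymbol P=\boldsymbol D^\dagger\boldsymbol D=\operatorname{diag}(p_i),$$

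where $\dagger$ is the conjugate transpose. Note that $0\le p_i\le1$. Define

$$\boldsymbol\psi=\sum_{n\ge0}(\boldsymbol g\boldsymbol P)^n\boldsymbol g,\qquad \boldsymbol H(\boldsymbol g,\boldsymbol P)=\boldsymbol\psi\boldsymbol\Lambda+\boldsymbol\Lambda\boldsymbol\psi^\dagger+\boldsymbol\psi\boldsymbol P\boldsymbol\Lambda\boldsymbol\psi^\dagger.$$

The transform of $\widetilde{\boldsymbol G}$ is $\boldsymbol D\boldsymbol g\boldsymbol D^\dagger$, so that of $\widetilde{\boldsymbol\Psi}$ is $\boldsymbol D\boldsymbol\psi\boldsymbol D^\dagger$. The right side of (P2) therefore has transform $\boldsymbol\Lambda+\boldsymbol D\boldsymbol H(\boldsymbol g,\boldsymbol P)\boldsymbol D^\dagger$. By (9), the true covariance has transform $\boldsymbol\Lambda+\boldsymbol D\boldsymbol H(\boldsymbol g,\boldsymbol I)\boldsymbol D^\dagger$. For all small $\omega$ the matrix $\boldsymbol D$ is invertible, so (P2) forces

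$$\phi(\boldsymbol g,\boldsymbol P)=\phi(\boldsymbol g,\boldsymbol I),\qquad\text{where }\phi=\operatorname{tr}\boldsymbol H. \tag{14}$$

Regard $\phi$ as a function of a complex matrix $\boldsymbol g$ and real variables $p_1,\dots,p_d$. It is real-valued and, by stability, smooth near $(\overline{\boldsymbol G},\boldsymbol I)$. There are two cases for each variable $p_k$.

- If $k$ is not a parent type, column $k$ of $\widehat{\boldsymbol G}(\omega)$ is zero. Since $\boldsymbol P$ enters $\boldsymbol H$ only through $\boldsymbol g\boldsymbol P$, the function $\phi(\widehat{\boldsymbol G}(\omega),\cdot)$ does not depend on $p_k$.
- If $k$ is a parent type, note that $\phi(\overline{\boldsymbol G},\cdot)$ is a power series with non-negative coefficients that contains the term $p_kK_k\sum_i\overline G_{i,k}^2$. Thus $\partial\phi/\partial p_k>0$ at $(\overline{\boldsymbol G},\boldsymbol I)$, and by continuity in a neighborhood of that point.

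As $\omega\to0$, we have $(\boldsymbol g,\boldsymbol P)\to(\overline{\boldsymbol G},\boldsymbol I)$, with every $p_k\le1$. So (14) implies that $p_m=1$ for every parent type $m$ and all small $\omega$.

Let $Z,Z'$ be independent with law $F_m$. Then $p_m=\mathbb{E}[\cos\omega(Z-Z')]$, so $\omega(Z-Z')\in2\pi\mathbb{Z}$ almost surely for each small $\omega$. Two such frequencies with irrational ratio give $Z=Z'$ almost surely. Hence $F_m$ is a point mass. ∎
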